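# Optimal Regret and Cumulative Excess Risk for Online Convex Optimization with Lexicographic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online convex optimization with two ranked objectives. The primary objective is a fixed convex risk whose minimum value is unknown, observed only through noisy subgradients at the points played. The secondary objective is an arbitrary sequence of convex losses. The learner is charged its cumulative excess risk and its regret against the best risk minimizer in hindsight. Existing techniques bound both by $\tilde{\mathcal O}(T^{2/3})$. We propose an algorithm with $\mathcal O(T^{1/2+c})$ regret and $\mathcal O(T^{(2-c)/3})$ cumulative excess risk for any $c\in[0,1/2]$, and prove that this whole curve is optimal up to constant factors. In particular, the best common bound is $\Theta(T^{5/8})$. For strongly convex losses the regret drops to $\mathcal O(T^{2c}\log T)$ and the best common bound is $\tilde\Theta(T^{4/7})$. The lower bounds hold even for one known loss and an exact first-order oracle. With noise, the same exponents are forced in dimension $\mathcal O(\log T)$.

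## 1 Introduction

In online convex optimization, a learner picks points $x_1,\dots,x_T$ from a convex set $\mathbb X$ and pays convex losses $f_t(x_t)$ that it cannot foresee. Online gradient descent has $\mathcal O(\sqrt T)$ regret against the best fixed point (Zinkevich, 2003), and $\mathcal O(\log T)$ regret for strongly convex losses (Hazan et al., 2007). Neither rate can be improved (Abernethy et al., 2008).

Often the losses are only a tie-breaker. A deployed model should first minimize a population risk $g$. Among the many minimizers, one then prefers a model with small norm or low operating cost. Write $g^*=\min_{\mathbb X}g$ and $\mathcal X^*=\operatorname{argmin}_{\mathbb X}g$. The natural metrics are the regret and the cumulative excess risk,

$$
\operatorname{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X^*}\sum_{t=1}^Tf_t(u),\qquad
\operatorname{Exc}_T=\sum_{t=1}^T\big(g(x_t)-g^*\big).
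$$

If $g^*$ is known and values of $g$ are observed, this is online convex optimization with the long term constraint $g(x)-g^*\le0$ (Mahdavi et al., 2012; Yu et al., 2017). The excess risk is then the cumulative constraint violation of Yuan & Lamperski (2018) and Yi et al. (2021). Although Slater's condition fails, both metrics can be made $\tilde{\mathcal O}(\sqrt T)$, with exact feedback (Sinha & Vaze, 2024) or stochastic feedback (Yu et al., 2026). These algorithms react to the measured violation. Without $g^*$, the violation cannot be measured.

If the loss is fixed and only the final output matters, the problem is simple bilevel optimization. Here $g^*$ can be estimated by an auxiliary minimization of $g$ (Shen et al., 2023; Cao et al., 2023), and near-optimal rates are known (Zhang et al., 2024). An online learner, however, must pay for every query of that auxiliary run.

Two existing approaches apply when $g^*$ is unknown and every query counts.

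The first is regularization, that is, gradient descent on $f_t+\lambda g$ with a prescribed weight (Solodov, 2007; Kaushik & Yousefian, 2021; Khalafi & Boob, 2025). It gives regret $\mathcal O(\lambda\sqrt T)$ and excess risk $\mathcal O(\sqrt T+T/\lambda)$, hence $\mathcal O(T^{3/4})$ for both.

The second spends $n$ rounds estimating $g^*$ and then runs a long term constraint algorithm. It gives regret $\mathcal O(n+\sqrt T)$ and excess risk $\tilde{\mathcal O}(T/\sqrt n)$, hence $\tilde{\mathcal O}(T^{2/3})$ for both. The exponent $2/3$ is optimal in the related problem of lexicographic multi-armed bandits (Hüyük & Tekin, 2021).

This leaves open whether first-order feedback allows $\sqrt T$ for both metrics, or whether $T^{2/3}$ is again the limit. To our knowledge, no lower bound above $\sqrt T$ was known. We show that neither is the answer.

**Table 1.** Expected regret and cumulative excess risk when $g^*$ is unknown. The first three rows are our translations of existing methods to these metrics.

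| Approach | Losses | Excess risk at the optimal regret order | Common bound on both metrics |
|---|---|---|---|
| Regularization | Convex | $\mathcal O(T)$ | $\mathcal O(T^{3/4})$ |
| Estimate $g^*$, then Yu et al. (2026) | Convex | $\tilde{\mathcal O}(T^{3/4})$ | $\tilde{\mathcal O}(T^{2/3})$ |
| Regularization | Strongly convex | $\mathcal O(T)$ | $\tilde{\mathcal O}(T^{2/3})$ |
| This paper | Convex | $\Theta(T^{2/3})$ | $\Theta(T^{5/8})$ |
| This paper | Strongly convex | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(T^{4/7})$ |

**Contributions:** We first propose an algorithm that uses one noisy subgradient of $g$ per round and no function values. For convex losses it attains every pair of a regret $R\in[\sqrt T,T]$ and an excess risk $V$ with

$$RV^3\asymp T^{5/2}.$$

The two approaches above give $RV\asymp T^{3/2}$ and, up to logarithms, $RV^2\asymp T^2$. For strongly convex losses the algorithm attains $RV^6\asymp T^4\log T$. No smoothness or error bound is assumed.

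We then prove lower bounds for all randomized algorithms. They match the first curve up to constants and the second up to the factor $\log T$. Thus ignorance of the single number $g^*$ has a polynomial price. Under noise, this price persists for smooth risks in logarithmic dimension.

**Outline:** Section 2 sets up the problem. Section 3 contains the algorithm and the upper and lower bounds. Section 4 concludes, and the proofs are collected in the Appendix.

**Notations:** We write $[T]=\{1,\dots,T\}$ and $[z]_+=\max\{z,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathcal P_{\mathbb X}$ is the projection onto $\mathbb X$. Logarithms are natural, and a tilde hides factors polynomial in $\log T$.

## 2 Problem Formulation

### 2.1 Basic Definitions

For a convex function $f$ on $\mathbb X$, the symbol $\partial f(x)$ denotes a fixed measurable choice of subgradient.

**Definition 1.** For $\mu\ge0$, a function $f$ is $\mu$-strongly convex if

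$$f(y)\ge f(x)+\langle\partial f(x),y-x\rangle+\frac\mu2\|y-x\|^2,\qquad\forall x,y\in\mathbb X.$$

The case $\mu=0$ is ordinary convexity.

### 2.2 Problem Formulation

The risk $g$ and the losses $f_1,\dots,f_T$ are fixed in advance and hidden from the learner. In round $t$ the learner plays $x_t\in\mathbb X$, possibly at random. It then observes $\partial f_t(x_t)$ and a vector $\hat g_t$. It makes no other queries.

**Assumption 1.** The set $\mathbb X\subset\mathbb R^d$ is convex and compact, with diameter at most $1$.

**Assumption 2.** For a known $\mu\in[0,1]$, each $f_t$ is $\mu$-strongly convex, and $\|\partial f_t(x)\|\le1$ on $\mathbb X$.

**Assumption 3.** The function $g$ is convex, and $\|\partial g(x)\|\le1$ on $\mathbb X$. Given the past and the learner's random choices in round $t$, the vector $\hat g_t$ has mean $\partial g(x_t)$, and $\|\hat g_t\|^2$ has mean at most $1$.

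The unit constants lose no generality, since $x$, the losses and the risk can be rescaled separately. Exact subgradients are a special case of Assumption 3. The model also covers fixed constraints that may be infeasible: if $g$ measures their violation, then $\mathcal X^*$ is the set of least violating points.

## 3 Main Results

### 3.1 The Probing Approach

Algorithm 1 keeps two points. The main iterate $z_t$ runs gradient descent on $f_t+\lambda g$, while the auxiliary iterate $w_t$ ignores the losses. The learner usually plays $z_t$. Occasionally it *probes*, by playing a point a short way from $z_t$ towards $w_t$.

A probe trains $w_t$ and estimates how fast $g$ decreases in the direction of $w_t$. These estimates are added to a queue. A large queue is evidence that $z_t$ has accumulated excess risk. Gradient descent on $f_t+\lambda g$ can do so only while accumulating negative regret, and this negative regret pays for doubling $\lambda$.

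---

**Algorithm 1**

**Input:** epochs $k=0,\dots,K$ with multipliers $\lambda_k\ge1$ and stepsizes $\alpha_{k,\tau}$; probabilities $p_k\in(0,1/2]$ and radii $\delta_k\in(0,1]$ for $k<K$. Set $S_k=\sqrt{T/p_k}$ for $k<K$, and $p_K=\delta_K=0$.

**Initialize:** $z_1=w_1\in\mathbb X$, $k=0$, $q=0$.

**For** $t=1,\dots,T$, with $\tau_t\ge1$ the position of round $t$ in its epoch:

1. Independently draw $\xi_t\sim\operatorname{Bernoulli}(p_k)$ and $\theta_t$ uniform on $[0,1]$.
2. Play $x_t=z_t+\xi_t\theta_t\delta_k(w_t-z_t)$, and observe $\partial f_t(x_t)$ and $\hat g_t$.
3. Update
$$z_{t+1}=\mathcal P_{\mathbb X}\Big(z_t-\alpha_{k,\tau_t}\big(\partial f_t(x_t)+\lambda_k(1-\xi_t)\hat g_t\big)\Big).$$
4. If $\xi_t=0$, set $w_{t+1}=w_t$. Otherwise update
$$w_{t+1}=\mathcal P_{\mathbb X}\Big(w_t-\frac{\hat g_t}{\sqrt{p_kT}}\Big),\qquad q\leftarrow q+\frac{1-\theta_t}{p_k}\langle\hat g_t,z_t-w_t\rangle.$$
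5. If $k<K$ and $q\ge24S_k$, start a new epoch: $k\leftarrow k+1$ and $q\leftarrow0$.

**Output:** $\{x_t\}$.

---

Several ingredients are borrowed. A non-decreasing multiplier driven by a nonnegative violation appears in Yi et al. (2021). Letting it grow exponentially, at the expense of negative regret, is due to Sinha & Vaze (2024). Estimating differences of values from a gradient at a random point of a segment follows Zhang et al. (2020) and Cutkosky et al. (2023). Training a learner on gradients at interpolated points follows Cutkosky (2019). The new step is to bound the unobservable excess risk from both sides by short, rare probes (Lemma 3).

In each epoch we use one of two stepsize rules, with an associated number $U_k$:

$$\alpha_{k,\tau}=\frac1{2\lambda_k\sqrt T},\qquad U_k=\sqrt T,\tag{1}$$

or, if $\mu>0$,

$$\alpha_{k,\tau}=\frac1{\mu\tau},\qquad U_k=\frac{\lambda_k(1+\log T)}{\mu}.\tag{2}$$

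We begin with bounds for general parameters. Let $u\in\mathcal X^*$ attain the minimum in $\operatorname{Reg}_T$. Let $I_k\subseteq[T]$ be the set of rounds in epoch $k$, and put

$$\pi_k=\Pr(I_k\neq\emptyset),\qquad R_k=\mathbb E\sum_{t\in I_k}\big(f_t(x_t)-f_t(u)\big),\qquad V_k=\mathbb E\sum_{t\in I_k}\big(g(x_t)-g^*\big).$$

**Lemma 1.** Under Assumptions 1–3, run Algorithm 1 with rule (1) or (2) in each epoch. Then, for $k<K$,

$$R_k\le(2\lambda_kU_k+p_k\delta_kT)\pi_k-\frac{\lambda_k\delta_kS_k}{2}(24\pi_{k+1}-\pi_k),\tag{3}$$

$$V_k\le51S_k.\tag{4}$$

The last epoch satisfies

$$R_K\le2\lambda_KU_K\pi_K,\qquad V_K\le4U_K+\frac{2T}{\lambda_K}.\tag{5}$$

**Proof:** See Appendix B. ∎

With $K=0$ the algorithm is plain regularization, and (5) gives the corresponding rows of Table 1. To do better, fix $c\in[0,1/2]$ and choose

$$\lambda_k=2^kT^c,\qquad K=\min\{k\ge0:\lambda_k\ge\sqrt T\},\qquad p_k=\frac12\Big(\frac{\lambda_k}{\sqrt T}\Big)^{2/3},\qquad\delta_k=\frac{U_k}{S_k},\tag{6}$$

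where the last two formulas apply for $k<K$.

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 with (1) and (6) satisfies

$$\mathbb E\operatorname{Reg}_T\le3T^{1/2+c},\qquad\mathbb E\operatorname{Exc}_T\le360\,T^{(2-c)/3}.$$

**Proof:** See Appendix C. ∎

The choice $c=1/8$ makes both bounds $\mathcal O(T^{5/8})$, compared with $\tilde{\mathcal O}(T^{2/3})$ for estimating $g^*$ first. The choice $c=0$ keeps the optimal $\mathcal O(\sqrt T)$ regret and lowers the excess risk from $\tilde{\mathcal O}(T^{3/4})$ to $\mathcal O(T^{2/3})$. There is no logarithmic factor because later epochs can afford more probes, so the bounds (4) decrease geometrically.

Curvature of the losses allows shorter probes and reduces the regret.

**Corollary 1.** Under Assumptions 1–3 with $\mu>0$, run Algorithm 1 with (6), using in each epoch whichever of (1) and (2) has the smaller $U_k$. Then

$$\mathbb E\operatorname{Reg}_T\le3\min\Big\{T^{1/2+c},\frac{T^{2c}(1+\log T)}\mu\Big\},\qquad\mathbb E\operatorname{Exc}_T\le360\,T^{(2-c)/3}.$$

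**Proof:** See Appendix C. ∎

For $c=0$ this gives logarithmic regret with $\mathcal O(T^{2/3})$ excess risk, where the bound for regularization is linear. For $c=2/7$ both metrics are $\tilde{\mathcal O}(T^{4/7})$.

### 3.2 Matching Lower Bounds

The lower bounds use the same loss in every round, and the learner may know it. For $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, let

$$\mathbb X=\Big\{(s,y):0\le s\le\frac12,\ \|y\|\le\frac14\Big\},\qquad f_t(x)=\frac s4+\frac\mu2\|x\|^2.\tag{7}$$

This satisfies Assumptions 1 and 2. Algorithms may be randomized and have unlimited computation. Below, $\kappa>0$ is a universal constant ($\kappa=10^{-11}$ suffices), and division by $\mu=0$ gives $+\infty$.

**Theorem 2.** Let $\mu\in[0,1]$, $\sqrt T\le V\le T/128$, and $W=\kappa T^{5/2}/V^3$. Consider (7) in a suitable dimension polynomial in $T$, and let the learner observe $g(x_t)$ and $\partial g(x_t)$ exactly. If an algorithm has $\mathbb E\operatorname{Exc}_T\le V$ for every $g$ satisfying Assumption 3, then for some such $g$,

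$$\mathbb E\operatorname{Reg}_T\ge\min\Big\{\frac W8,\frac{W^2}{2\mu T}\Big\}.\tag{8}$$

**Proof:** See Appendix D. ∎

For $V$ of order $T^{(2-c)/3}$, the right-hand side has order $\min\{T^{1/2+c},T^{2c}/\mu\}$. Hence Theorem 1 is optimal for every $c$, and Corollary 1 is optimal up to its logarithm. Since convex losses already force $\Omega(\sqrt T)$ regret when $g\equiv0$, Theorem 1 describes the whole trade-off.

**Corollary 2.** Over all dimensions and all instances satisfying Assumptions 1–3, the minimax value of $\max\{\mathbb E\operatorname{Reg}_T,\mathbb E\operatorname{Exc}_T\}$ is $\Theta(T^{5/8})$ for $\mu=0$. For fixed $\mu>0$ it lies between $\Omega(T^{4/7})$ and $\mathcal O(T^{4/7}\log T)$.

**Proof:** See Appendix D. ∎

Theorem 2 uses nonsmooth functions in high dimension. With noise, much simpler instances suffice.

**Theorem 3.** Let $\mu\in[0,1]$, $\sqrt T\le V\le T/128$, and $d=1+\lceil8\log(8T)\rceil$. On the set (7) there is a finite family of risks, with a Gaussian value and gradient oracle satisfying Assumption 3, for which the following holds. Any algorithm with $\mathbb E\operatorname{Exc}_T\le V$ on the whole family satisfies (8) on one of its members, with

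$$W=\frac{\kappa T^{5/2}}{V^3\sqrt d}.$$

If $\mu=0$, $V\le T^{7/10}$ and $T$ is large enough, these risks have $1$-Lipschitz gradients.

**Proof:** See Appendix E. ∎

Consequently, under noise no algorithm bounds both metrics by $\operatorname{poly}(d)\,T^b$ with $b<5/8$, even for a smooth risk and a known linear loss.

## 4 Conclusions

We determined the trade-off between regret and cumulative excess risk when the comparators are the minimizers of an unknown convex risk. The best common rate is $T^{5/8}$ for convex losses and, up to a logarithm, $T^{4/7}$ for strongly convex losses. Both are attained by rare local probes that control an increasing multiplier. Our guarantees hold in expectation and use a known horizon. The remaining logarithm, and the optimal exponents under noise in a fixed dimension, are left open.

## A Useful Lemmas

**Lemma 2** (Zinkevich, 2003; Hazan et al., 2007). Under Assumption 1, let $z_1,u\in\mathbb X$ and $z_{\tau+1}=\mathcal P_{\mathbb X}(z_\tau-\alpha_\tau v_\tau)$ for arbitrary vectors $v_1,\dots,v_n$. If $\alpha_\tau=\alpha$, then

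$$\sum_{\tau=1}^n\langle v_\tau,z_\tau-u\rangle\le\frac1{2\alpha}+\frac\alpha2\sum_{\tau=1}^n\|v_\tau\|^2.$$

If $\alpha_\tau=1/(\mu\tau)$, then

$$\sum_{\tau=1}^n\Big(\langle v_\tau,z_\tau-u\rangle-\frac\mu2\|z_\tau-u\|^2\Big)\le\sum_{\tau=1}^n\frac{\|v_\tau\|^2}{2\mu\tau}.$$

Both claims follow by summing
$$\langle v_\tau,z_\tau-u\rangle\le\frac{\|z_\tau-u\|^2-\|z_{\tau+1}-u\|^2}{2\alpha_\tau}+\frac{\alpha_\tau}2\|v_\tau\|^2.$$

The next lemma describes what a probe measures.

**Lemma 3.** Let $z,w\in\mathbb X$, $u\in\mathcal X^*$ and $\delta\in(0,1]$. Put $y_\theta=z+\theta\delta(w-z)$ and

$$\bar e=\int_0^1(1-\theta)\langle\partial g(y_\theta),z-w\rangle\,d\theta,\qquad G=\int_0^1\partial g(y_\theta)\,d\theta.$$

Then

$$\int_0^1g(y_\theta)\,d\theta=g(z)-\delta\bar e,\tag{9}$$

$$\delta\bar e\le g(z)-g^*\le2\bar e+\langle G,w-u\rangle.\tag{10}$$

**Proof:** Let $\sigma(\theta)=\langle\partial g(y_\theta),z-w\rangle$. The function $\theta\mapsto g(y_\theta)$ is convex and Lipschitz, with subgradient $-\delta\sigma(\theta)$. Hence $\sigma$ is non-increasing and $g(y_\theta)=g(z)-\delta\int_0^\theta\sigma$. Integrating over $\theta$ gives (9). The left inequality in (10) follows because $g(y_\theta)\ge g^*$.

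Since $y_\theta-u=(1-\theta\delta)(z-w)+(w-u)$, convexity gives

$$g(y_\theta)-g^*\le(1-\theta\delta)\sigma(\theta)+\langle\partial g(y_\theta),w-u\rangle.$$

Integrate, add $\delta\bar e$ to both sides, and use (9):

$$
\begin{aligned}
g(z)-g^*&\le\int_0^1\big(1+\delta(1-2\theta)\big)\sigma(\theta)\,d\theta+\langle G,w-u\rangle\\
&=2\bar e-(1-\delta)\int_0^1(1-2\theta)\sigma(\theta)\,d\theta+\langle G,w-u\rangle.
\end{aligned}
$$

The last integral equals $\int_0^1(1-2\theta)(\sigma(\theta)-\sigma(1/2))\,d\theta$. It is nonnegative because $\sigma$ is non-increasing. ∎

Both lower bounds end with the following computation.

**Lemma 4.** Consider (7) and write $x_t=(s_t,y_t)$. For $W>0$, let

$$\rho=\min\Big\{\frac14,\frac W{\mu T}\Big\}.\tag{11}$$

If $g$ has a minimizer $(0,y^*)$ with $\|y^*\|\le\rho$, and $\mathbb E\sum_ts_t\ge4W\rho$, then (8) holds.

**Proof:** We have $f_t(x_t)\ge s_t/4$ and $f_t(0,y^*)\le\mu\rho^2/2$. Therefore $\mathbb E\operatorname{Reg}_T\ge W\rho-\mu\rho^2T/2\ge W\rho/2$. ∎

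## B Proof of Lemma 1

Let $\mathbb E_t$ denote expectation conditional on everything before round $t$. That information determines $z_t$, $w_t$, $\tau_t$ and the epoch of round $t$. We may therefore replace any term of an expected sum over $I_k$ by its conditional expectation. Also, $\mathbb E|I_k|\le T\pi_k$. Put

$$h_t=g(z_t)-g^*\ge0,\qquad H_k=\mathbb E\sum_{t\in I_k}h_t.$$

**(i)** We first analyze the main iterate in any epoch $k\le K$. For $t\in I_k$, let $v_t=\partial f_t(x_t)+\lambda_k(1-\xi_t)\hat g_t$. Then $\mathbb E_t\|v_t\|^2\le2+2\lambda_k^2\le4\lambda_k^2$. Apply Lemma 2 on the event $I_k\ne\emptyset$. Under either stepsize rule,

$$\mathbb E\sum_{t\in I_k}\Big(\langle v_t,z_t-u\rangle-\frac\mu2\|z_t-u\|^2\Big)\le2\lambda_kU_k\pi_k.\tag{12}$$

By Assumption 1, $\|z_t-u\|^2-\|x_t-u\|^2\le2\|x_t-z_t\|$. Together with Assumption 2, this yields

$$f_t(x_t)-f_t(u)\le\langle\partial f_t(x_t),z_t-u\rangle-\frac\mu2\|z_t-u\|^2+2\|x_t-z_t\|.$$

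The last term has conditional mean at most $p_k\delta_k$. Since $x_t=z_t$ when $\xi_t=0$,

$$\mathbb E_t\big[(1-\xi_t)\langle\hat g_t,z_t-u\rangle\big]=(1-p_k)\langle\partial g(z_t),z_t-u\rangle\ge\frac{h_t}2.$$

Combining these facts with (12) gives

$$R_k+\frac{\lambda_k}2H_k\le(2\lambda_kU_k+p_k\delta_kT)\pi_k.\tag{13}$$

In the last epoch $p_K=0$ and $V_K=H_K\ge0$. Since $R_K\ge-T$, both parts of (5) follow from (13).

**(ii)** Now let $k<K$. For $t\in I_k$, the increment of the queue is

$$e_t=\frac{\xi_t(1-\theta_t)}{p_k}\langle\hat g_t,z_t-w_t\rangle.$$

Let $\bar e_t$ and $G_t$ be the quantities in Lemma 3 for $(z,w,\delta)=(z_t,w_t,\delta_k)$. Assumption 3 gives

$$\mathbb E_te_t=\bar e_t,\qquad\mathbb E_te_t^2\le\frac1{p_k},\qquad\mathbb E_t[\xi_t\hat g_t]=p_kG_t,\qquad\mathbb E_t\|\xi_t\hat g_t\|^2\le p_k.\tag{14}$$

The variable $M_k=\sum_{t\in I_k}(e_t-\bar e_t)$ is a sum of martingale differences, so $\mathbb EM_k^2\le T\pi_k/p_k=S_k^2\pi_k$. It vanishes when $I_k$ is empty. The Cauchy–Schwarz inequality therefore gives $\mathbb E|M_k|\le S_k\pi_k$.

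By $h_t\ge0$ and the left inequality in (10),

$$\sum_{t\in I_k}h_t\ge\delta_k\Big[\sum_{t\in I_k}\bar e_t\Big]_+\ge\delta_k\Big(\Big[\sum_{t\in I_k}e_t\Big]_+-|M_k|\Big).$$

If $I_{k+1}\neq\emptyset$, then $\sum_{t\in I_k}e_t\ge24S_k$. Hence $H_k\ge\delta_kS_k(24\pi_{k+1}-\pi_k)$. Substitution in (13) proves (3).

**(iii)** By (9) and the right inequality in (10), for $t\in I_k$,

$$\mathbb E_tg(x_t)-g^*=h_t-p_k\delta_k\bar e_t\le(2-p_k\delta_k)\bar e_t+\langle G_t,w_t-u\rangle.\tag{15}$$

The queue is below $24S_k$ before the last round of the epoch. Thus, by (14),

$$\mathbb E\sum_{t\in I_k}\bar e_t=\mathbb E\sum_{t\in I_k}e_t\le24S_k+\mathbb E\Big(\sum_{t\in I_k}e_t^2\Big)^{1/2}\le25S_k.$$

Next, apply Lemma 2 to $w_t$, with vectors $\xi_t\hat g_t$ and stepsize $1/\sqrt{p_kT}$. By (14),

$$p_k\,\mathbb E\sum_{t\in I_k}\langle G_t,w_t-u\rangle\le\sqrt{p_kT}=p_kS_k.$$

Since $0<2-p_k\delta_k\le2$, summing (15) proves (4). ∎

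## C Proofs of Theorem 1 and Corollary 1

In Theorem 1, $U_k=\sqrt T$. In Corollary 1, $U_k=\min\{\sqrt T,\lambda_k(1+\log T)/\mu\}$. In both cases

$$U_k\le\sqrt T,\qquad\lambda_{k+1}U_{k+1}\le4\lambda_kU_k.\tag{16}$$

For $k<K$ we have $p_k\le1/2$ and $\delta_k\le\sqrt T/S_k=\sqrt{p_k}\le1$. So the parameters are admissible.

**(i)** By (6), $\delta_kS_k=U_k$ and

$$p_k\delta_kT=U_kp_k^{3/2}\sqrt T\le\frac{\lambda_kU_k}2.$$

For $k<K$, (3) and (16) now give

$$R_k\le\lambda_kU_k(3\pi_k-12\pi_{k+1})\le3\big(\lambda_kU_k\pi_k-\lambda_{k+1}U_{k+1}\pi_{k+1}\big).$$

Sum over $k<K$ and add the bound on $R_K$ from (5). The sum telescopes, and $\pi_0=1$, so $\mathbb E\operatorname{Reg}_T\le3\lambda_0U_0$. This is the claimed regret bound in both statements.

**(ii)** By (6), $S_k=\sqrt2\cdot2^{-k/3}T^{(2-c)/3}$. By (5), (16) and $\lambda_K\ge\sqrt T$, we have $V_K\le6\sqrt T\le6T^{(2-c)/3}$. Therefore (4) yields

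$$\mathbb E\operatorname{Exc}_T\le\Big(\frac{51\sqrt2}{1-2^{-1/3}}+6\Big)T^{(2-c)/3}\le360\,T^{(2-c)/3}.$$

∎

## D Proofs of Theorem 2 and Corollary 2

We combine two maxima of affine functions of the type used by Nemirovski & Yudin (1983), with random directions as in Woodworth & Srebro (2016). The first hides the second unless $s$ is large. The learner must get through the second to learn whether the risk has a floor.

**(i) Construction.** Let $\rho$ be given by (11), and set

$$\varepsilon=\frac{64V}T,\qquad m=\lfloor\varepsilon^{-2}\rfloor,\qquad r=\frac\rho{3\sqrt T},\qquad\eta=\frac r{4T}.$$

Then $\varepsilon\le1/2$, $1/(2\varepsilon^2)\le m\le T$, $r\le\varepsilon/16$, and $(T+1)\eta<r/2$.

Split the coordinates of $y$ into $T+m$ blocks of size $n=\lceil2\eta^{-2}\log(16T^2)\rceil$. Since $\rho=\Omega(T^{-3/2})$, the dimension is polynomial in $T$. Draw vectors $a_1,\dots,a_T,b_1,\dots,b_m$ independently. Each is supported on its own block, where its entries are independent uniform signs divided by $\sqrt n$. These vectors are orthonormal. Define

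$$A_i(s,y)=-\langle a_i,y\rangle-i\eta-\varepsilon s,\qquad B_j(s,y)=-\langle b_j,y\rangle-j\eta-r,$$

$$g_1=\frac12\max\{A_1,\dots,A_T,B_1,\dots,B_m\},\qquad g_2=\frac12\max\{A_1,\dots,A_T,B_1,\dots,B_m,-2r\}.$$

The oracle returns the function value and half the gradient of the first maximal piece. Both risks satisfy Assumption 3.

Evaluating $g_1$ at $s=1/2$ and $y=\sum_jb_j/(4\sqrt m)$ shows that

$$\min_{\mathbb X}g_1\le-\frac\varepsilon8.\tag{17}$$

The function $g_2$ attains its minimum $-r$ at $(0,y^*)$, where $y^*=2r\sum_ia_i+r\sum_jb_j$. Moreover, $\|y^*\|\le r\sqrt{5T}\le\rho$.

**(ii) Coupling.** Call a query *high* if $\varepsilon s>r/2$, and *low* otherwise. Let $j_t$ be the smaller of $m$ and the number of high queries in the first $t$ rounds. Consider an auxiliary run in which round $t$ is answered using only the pieces $A_1,\dots,A_t,B_1,\dots,B_{j_t}$.

In this run, $y_t$ does not depend on $a_i$ for $i\ge t$. Likewise, $y_t\mathbf 1\{j_{t-1}<j\}$ does not depend on $b_j$. Let $\mathcal G$ be the event that, for every $t$,

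$$|\langle a_i,y_t\rangle|\le\frac\eta3\quad\text{for all }i\ge t,\qquad|\langle b_j,y_t\rangle|\le\frac\eta3\quad\text{for all }j>j_{t-1}.$$

Since $\|y_t\|\le1/4$, Hoeffding's inequality and a union bound give $\Pr(\mathcal G^c)\le4T^2e^{-n\eta^2/2}\le1/4$.

Suppose that $\mathcal G$ holds and $j_{t-1}<m$. Then every omitted piece is strictly below an included piece at $x_t$:

- For $i>t$, we have $A_i-A_t\le2\eta/3-\eta<0$.
- If $x_t$ is high, then $j_t=j_{t-1}+1$. The same calculation gives $B_j<B_{j_t}$ for $j>j_t$. Also, $B_{j_t}\ge-r-(m+1)\eta>-2r$.
- If $x_t$ is low, then $A_t\ge-(T+1)\eta-r/2>-r$. The constant $-2r$ and all $B_j$ with $j>j_t=j_{t-1}$ are below $-r$.

Give the auxiliary run and the runs on $g_1$ and $g_2$ the same internal randomness. By induction, on $\mathcal G$ they make the same queries up to and including the $m$-th high query. If there is no such query, they agree throughout.

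**(iii) Counting high queries.** Suppose that $\mathcal G$ holds and the auxiliary run makes fewer than $m$ high queries. Then $g_1(x_t)\ge B_m(x_t)/2\ge-r$ in every round. By (17), the run on $g_1$ has

$$\operatorname{Exc}_T\ge T\Big(\frac\varepsilon8-r\Big)\ge\frac{\varepsilon T}{16}=4V.$$

The excess risk is nonnegative and has mean at most $V$. So this event has probability at most $1/4$.

It follows that the run on $g_2$ makes at least $m$ high queries with probability at least $1/2$. For that run,

$$\mathbb E\sum_ts_t\ge\frac12\cdot m\cdot\frac r{2\varepsilon}\ge\frac\rho{24\sqrt T\varepsilon^3}\ge4W\rho.$$

This holds on average over the random vectors, and hence for some fixed choice of them. Lemma 4 proves Theorem 2. ∎

**(iv) Corollary 2.** The upper bounds follow from Theorem 1 with $c=1/8$ and Corollary 1 with $c=2/7$.

Conversely, suppose that an algorithm bounds both expected metrics by $M$, and put $V=\max\{M,\sqrt T\}$. For large $T$, there is nothing to prove if $V>T/128$. Otherwise Theorem 2 and $M\le V$ give

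$$V^4\ge\frac{\kappa T^{5/2}}8\qquad\text{or}\qquad V^7\ge\frac{\kappa^2T^4}{2\mu}.$$

Only the first alternative is possible for $\mu=0$. For large $T$, either alternative forces $V>\sqrt T$, so $V=M$. ∎

## E Proof of Theorem 3

**(i) Construction.** Let $n=d-1$, let $\rho$ be given by (11), and set

$$\varepsilon=\frac{64V}T,\qquad\gamma=\frac1{10\sqrt{nT}},\qquad r=\frac{\gamma\rho}{10},\qquad m=\Big\lceil\frac1{100\varepsilon^2}\Big\rceil.$$

For $a\in\{\pm n^{-1/2}\}^n\cup\{0\}$, define the convex function

$$\psi_a(y)=\gamma\Big(\sqrt{2(\|y\|^2+\rho^2)}-\langle a,y\rangle-\rho\Big).$$

We have $\psi_a\ge0$, $\nabla\psi_a=\nabla\psi_0-\gamma a$, and $\|\nabla\psi_0\|\le\sqrt2\gamma$. For $a\ne0$, we also have $\psi_a(\rho a)=0$.

Let $\phi(\zeta)$ equal $0$ for $\zeta\le0$, equal $\zeta^2/(2r)$ for $0\le\zeta\le r$, and equal $\zeta-r/2$ for $\zeta\ge r$. This function is convex, with $0\le\phi'\le1$. The family of risks is

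$$g_0(s,y)=\psi_0(y)-\varepsilon s-\frac r2,\qquad g_a(s,y)=\phi\big(\psi_a(y)-\varepsilon s\big)\quad(a\neq0).$$

All of them are convex, and $(0,\rho a)$ minimizes $g_a$ for $a\ne0$.

The oracle adds independent centered Gaussian noise to the value and to each partial derivative. The variance is $1/4$ for the value and the $s$-derivative, and $1/(4n)$ for each $y$-derivative. Every gradient has squared norm at most $\varepsilon^2+9\gamma^2\le1/2$, so Assumption 3 holds.

The gradients are Lipschitz with constant at most

$$\frac{\varepsilon^2+9\gamma^2}r+\frac{\sqrt2\gamma}\rho.$$

If $\mu=0$, then $\rho=1/4$. For $V\le T^{7/10}$, this constant is $\mathcal O(T^{-1/10}\sqrt{\log T})$, which proves the smoothness claim.

**(ii) Information in one reply.** Fix $a\neq0$. Call a query *high* if $\varepsilon s>2r$, and *aligned* if $\langle a,y\rangle>\|y\|/2$. At any query, the Kullback–Leibler divergence between the replies for $g_0$ and $g_a$ is

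$$2\Big(|g_0-g_a|^2+|\partial_sg_0-\partial_sg_a|^2+n\|\nabla_yg_0-\nabla_yg_a\|^2\Big).\tag{18}$$

Put $\zeta=\psi_a(y)-\varepsilon s\ge-\varepsilon/2$. Then

$$g_a-g_0=\phi(\zeta)-\zeta+\frac r2-\gamma\langle a,y\rangle,\qquad0\le\phi(\zeta)-\zeta+\frac r2\le\frac{\varepsilon+r}2.$$

Hence $|g_0-g_a|\le(\varepsilon+\gamma)/2$. The $s$-derivatives differ by at most $\varepsilon$. The difference of the $y$-gradients is $(1-\phi'(\zeta))\nabla\psi_0+\phi'(\zeta)\gamma a$, which has norm at most $\sqrt2\gamma$. So (18) is always at most $3\varepsilon^2+5n\gamma^2$.

By the Cauchy–Schwarz inequality,

$$\sqrt{2(\|y\|^2+\rho^2)}\ge\frac{\|y\|}2+\frac{\sqrt7}2\rho.$$

A query that is not aligned therefore has $\psi_a(y)\ge(\sqrt7/2-1)\gamma\rho\ge3r$. If it is not high either, then $\zeta\ge r$. At such a query $g_a$ has the same value and gradient as $g_0-\gamma\langle a,y\rangle$, and (18) is at most $5n\gamma^2$.

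**(iii) Behavior on $g_0$.** Write $\Pr_a$ for probability in the run on $g_a$. A query that is not high has $s\le2r/\varepsilon\le1/4$. Its excess risk under $g_0$ is at least $\varepsilon(1/2-s)\ge\varepsilon/4$. Since $m-1\le T/2$, a run with fewer than $m$ high queries has $\operatorname{Exc}_T\ge\varepsilon T/8=8V$. By Markov's inequality, this has $\Pr_0$-probability at most $1/8$.

The run on $g_0$ does not depend on $a$. For $a$ uniform on $\{\pm n^{-1/2}\}^n$, Hoeffding's inequality bounds the probability that some query is aligned by $Te^{-n/8}\le1/8$. Fix an $a$ for which this probability is at most $1/8$.

Let $t_0$ be the first round whose query is aligned or is the $m$-th high query. Let $\mathcal E$ be the event that $t_0$ exists and its query is the $m$-th high query. The two bounds above give $\Pr_0(\mathcal E)\ge3/4$.

**(iv) Change of measure.** The event $\mathcal E$ is determined by the learner's internal randomness and the replies before round $t_0$, or by all replies if $t_0$ does not exist. None of the corresponding queries is aligned, and at most $m-1$ are high. By the chain rule and (ii), the divergence between the two laws of this truncated transcript is at most

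$$3(m-1)\varepsilon^2+5n\gamma^2T\le0.08.$$

Pinsker's inequality gives $\Pr_a(\mathcal E)\ge3/4-1/5\ge1/2$. Therefore, in the run on $g_a$,

$$\mathbb E\sum_ts_t\ge\frac12\cdot m\cdot\frac{2r}\varepsilon\ge\frac\rho{10^4\sqrt{nT}\,\varepsilon^3}\ge4W\rho.$$

Lemma 4, with $y^*=\rho a$, completes the proof. ∎
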